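# Stability and Stationarity with Optimal Rates $1/n$, $\sqrt{\log n}/n$ and $1/\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work (Zhu et al., 2024) derives fast generalization bounds from uniform stability in gradients, but leaves open how stable a nonconvex solver can be. We determine the optimal rate for every loss satisfying a mild regularity assumption. At a fixed nontrivial tolerance, apart from at most three exceptional values, it is $1/n$, $\sqrt{\log n}/n$ or $1/\sqrt n$. An integer topological index decides which, and all three occur. For $\varepsilon$-approximate principal component analysis, the optimal mean-square stability of the loss is $\sqrt{\log(n\varepsilon)}/(n\varepsilon)$, up to universal constants, in every dimension $d\ge2$.

## 1 Introduction

An algorithm is stable when replacing one training example barely changes its output, and stable algorithms generalize (Bousquet and Elisseeff, 2002). For nonconvex losses the usual goal is a small gradient. Lei (2023) therefore introduced uniform stability in gradients: replacing one example should change each test gradient by at most $\beta$, in root mean square over the random seed.

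Zhu et al. (2024) bound the gradient generalization gap by a variance-dependent term plus $\tilde O(\beta+1/n)$. Under a population Polyak–Łojasiewicz (PL) condition and low noise, they deduce an excess risk of order

$$\mathbb E_A\|\nabla F_S(A(S))\|^2+\tilde O(\beta^2+1/n^2).\tag{1}$$

Nguyen-Cung and Nguyen (2026) have since removed the factors $\log n$. These bounds allow nonconvex losses, but they reach $1/n^2$ only when $\beta$ is of order $1/n$. Zhu et al. obtain this by assuming PL for every empirical risk. Without that assumption, the available bound is $O(\sqrt{T/n})$ for $T$ steps of SGD. This leads to our question:

*For a given nonconvex loss, how stable can an algorithm be if it must return an approximate stationary point?*

The answer depends on one integer. Let the data distribution vary in a $k$-dimensional family, and try to follow an approximate stationary point continuously. The *index* is the least $k$ for which this can fail.

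The idea is that a solver must then be singular on a set of datasets of codimension $k$. Randomization can move this set but cannot remove it. A dataset lies within distance $t$ of it with probability about $t^k$, and its sensitivity there is about $1/(nt)$. This suggests $\beta^2\approx n^{-2}\int_{1/n}^1t^{k-3}\,dt$, which we prove is both attainable and optimal.

Our contributions are as follows; see also Table 1.

- We give matching upper and lower bounds over all algorithms, for every moment $q>1$ of the sensitivity. For contractible problems we also find the optimal dependence on the failure probability.
- We show which rates (1) can certify without empirical PL. At index two, a factor $\log n$ is unavoidable.
- We give an efficient, dimension-free and optimally stable algorithm for PCA that needs no eigengap.

**Table 1.** Mean-square stability. The last row concerns losses, and the others concern gradients.

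| Reference | Assumptions | Algorithm | Stability |
|---|---|---|---|
| Lei (2023) | Nonconvex | SGD | $O(\sqrt{T/n})$ |
| Zhu et al. (2024) | Empirical PL | ERM, PGD | $O(1/n)$ |
| This work | Index $1$ | Best randomized | $\Theta(1/\sqrt n)$ |
| This work | Index $2$ | Best randomized | $\Theta(\sqrt{\log n}/n)$ |
| This work | Index $\ge3$ | Best randomized | $\Theta(1/n)$ |
| This work | Finite index | Best deterministic | $\Theta(1)$ |
| This work | PCA, $d\ge2$ | Best randomized | $\Theta(\sqrt{\log(n\varepsilon)}/(n\varepsilon))$ |

**Notations.** The parameter set $\mathcal W\subset\mathbb R^d$ is compact, and the data space $\mathcal Z$ is arbitrary. The letter $P$ denotes a finitely supported distribution on $\mathcal Z$, and $F_P(w)=\mathbb E_{z\sim P}f(w;z)$. A sample $S\in\mathcal Z^n$ has empirical distribution $P_S$ and empirical risk $F_S$. Neighboring samples $S\sim S'$ differ in at most one entry. An algorithm $A(S;\xi)$ has a random seed $\xi$ and may use unlimited computation. Unless called universal, constants may depend on the loss, the tolerances, $k$ and $q$. They never depend on $n$, $\delta$ or the algorithm.

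## 2 Related Work

Stability of SGD was studied by Hardt et al. (2016). Mean-square stability was developed for losses by Yuan and Li (2023), and for gradients in the papers cited above. Known lower bounds mostly concern particular methods (Bassily et al., 2020), or are deduced from statistical lower bounds (Chen et al., 2018). Topological obstructions to replicability, a different notion, appear in Chase et al. (2023). We know of no earlier classification of optimal stability rates.

Our methods come from the theory of Sobolev maps. Retraction onto a randomly shifted skeleton goes back to Federer and Fleming (1960), and we use projection from a random center as in Hardt and Lin (1987). The relation between Sobolev exponents and dimensions of skeleta is due to White (1988) and Bethuel (1991). Recovering topology from small mean oscillation follows Brezis and Nirenberg (1995). Our logarithm is the vortex energy of Bethuel, Brezis and Hélein (1994).

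For PCA, stability under an eigengap was studied by Gonen and Shalev-Shwartz (2017). That real eigenvalue crossings have codimension two is the classical observation of von Neumann and Wigner. Mangoubi and Vishnoi (2023) use eigenvalue repulsion in private matrix approximation.

## 3 Stability and Stationarity

We treat gradients and losses together.

**Definition 1 (Profiles).** In the *gradient problem*, the profile of $w$ is $y_w=\nabla f(w;\cdot)$ and its error is $\|\nabla F_P(w)\|$. Here we assume that every $F_P$ has a stationary point in $\mathcal W$. In the *loss problem*, the profile is $y_w=f(w;\cdot)$ and its error is $F_P(w)-\min_{\mathcal W}F_P$.

In both cases the error depends only on the profile, and we write it as $e(P,y)$. We use the norm $\|y\|=\sup_z\|y(z)\|$ and assume that $w\mapsto y_w$ is Lipschitz and bounded by $M$. Let $K=\{y_w:w\in\mathcal W\}$.

**Definition 2 (Stability and accuracy).** For $1\le q\le\infty$, set

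$$\beta_q(A)=\sup_{S\sim S'}\ \sup_z\ \big\|\,y_{A(S;\xi)}(z)-y_{A(S';\xi)}(z)\,\big\|_{L^q(\xi)}.$$

We call $A$ *$(\varepsilon,\delta)$-accurate* if $\Pr\{e(P_S,y_{A(S;\xi)})>\varepsilon\}\le\delta$ for i.i.d. samples from every distribution.

In the gradient problem, $\beta_2$ is the parameter $\beta$ in (1). Accuracy with $\delta=0$ means almost sure success on every sample.

**Assumption 1.** There are a compact polyhedron $L$ and a homeomorphism $\Phi:L\to K$ that is Lipschitz. Its inverse need not be Lipschitz.

**Remark 1.** The assumption holds if $\mathcal W$ is convex and $w\mapsto y_w$ is injective. In that case $K$ is also contractible. It holds without injectivity if $\mathcal W$ is semialgebraic and the losses are polynomials in $w$ with bounded degree and coefficients. Then $K$ is a compact semialgebraic set, and such sets have triangulations with a $C^1$ realization map (Ohmoto and Shiota, 2017).

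**Definition 3 (Index).** A *family* is a map $x\mapsto P(x)$ on a finite simplicial complex $X$ that is affine on each simplex. An *$\varepsilon$-selection* is a continuous map $s:X\to K$ with $e(P(x),s(x))<\varepsilon$ for all $x$. The *index* $\operatorname{ind}(\varepsilon)\in\{1,2,\dots,\infty\}$ is the least dimension of a family with no $\varepsilon$-selection.

The index is nondecreasing in $\varepsilon$. It is infinite if every $F_P$ has a unique minimizer and that minimizer is stationary.

### 3.1 Optimal Stability Bounds

For a positive integer $k$, put

$$N=\min\{n,\delta^{-1/k}\},\qquad 
\Psi_{k,q}(N)=\begin{cases}1,&q<k,\\ (\log N)^{1/k},&q=k,\\ N^{1-k/q},&q>k.\end{cases}$$

**Theorem 1 (Upper bound).** Let Assumption 1 hold, and suppose that $\operatorname{ind}(\varepsilon_-)\ge k$ for some $\varepsilon_-<\varepsilon$. Suppose also that $\delta=0$ or $K$ is contractible. For $N\ge2$, there is an algorithm whose error exceeds $\varepsilon$ with probability at most $\delta$ on every sample, and which satisfies

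$$\beta_q(A)\le C\,\Psi_{k,q}(N)/n\qquad\text{for all }1<q\le\infty.$$

If $\operatorname{ind}(\varepsilon_-)=\infty$, a deterministic $(\varepsilon,0)$-accurate algorithm has stability $O(1/n)$.

**Theorem 2 (Lower bound).** Let Assumption 1 hold, and suppose that $\operatorname{ind}(\varepsilon_+)\le k$ for some $\varepsilon_+>\varepsilon$. For all sufficiently large $N$, every $(\varepsilon,\delta)$-accurate algorithm satisfies

$$\beta_q(A)\ge c\,\Psi_{k,q}(N)/n\qquad\text{for all }1<q\le\infty.$$

**Remark 2.** The first moment cannot detect the index. Our construction for $k=1$ changes its output with probability $O(1/n)$, so $\beta_1=O(1/n)$ is always attainable.

### 3.2 Three Rates

Let $\bar\varepsilon=\min_{y\in K}\sup_Pe(P,y)$. For $\varepsilon\ge\bar\varepsilon$ a constant output is accurate, so the problem is trivial.

**Theorem 3.** Let Assumption 1 hold. For all $\varepsilon\in(0,\bar\varepsilon)$, with at most three exceptions, the following holds as $n\to\infty$. Over $(\varepsilon,\delta)$-accurate algorithms with $0\le\delta\le1/n$,

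$$\inf_A\beta_2(A)\asymp\begin{cases}1/\sqrt n,&\operatorname{ind}(\varepsilon)=1,\\ \sqrt{\log n}/n,&\operatorname{ind}(\varepsilon)=2,\\ 1/n,&\operatorname{ind}(\varepsilon)\ge3.\end{cases}$$

Over deterministic $(\varepsilon,0)$-accurate algorithms, the infimum is $\Theta(1/n)$ if the index is infinite, and $\Theta(1)$ otherwise.

**Remark 3.** Stability therefore improves itself. If some accurate algorithm has $\beta_2=o(1/\sqrt n)$, another has $\beta_2=O(\sqrt{\log n}/n)$.

For the gradient problem, the best distribution-free value of the algorithmic terms in (1) is

$$\mathcal C_n=\inf_A\Big\{\sup_\rho\mathbb E_{S\sim\rho^n,\,\xi}\|\nabla F_S(A(S;\xi))\|^2+\beta_2(A)^2\Big\}.$$

**Proposition 1.** Under Assumption 1, if $\operatorname{ind}(\varepsilon)\le k$ for some $\varepsilon>0$, then $\mathcal C_n\gtrsim\Psi_{k,2}(n)^2/n^2$ for large $n$.

**Remark 4.** Index one forces $\mathcal C_n\gtrsim1/n$. Index two forces $\mathcal C_n\gtrsim(\log n)/n^2$, so a logarithm remains even with logarithm-free concentration inequalities. These are limits on what uniform stability can certify. They are not lower bounds on the excess risk itself.

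## 4 Application

### 4.1 A Quartic Loss

Suppose we observe a noisy copy $x$ of a vector and a noisy value $r$ of its squared length. Let $\|x\|\le1$, $r\in[0,2]$, $\mathcal W=\{w\in\mathbb R^d:\|w\|\le2\}$, and

$$f(w;x,r)=\tfrac12\|w-x\|^2+\tfrac14(\|w\|^2-r)^2.$$

**Theorem 4.** This gradient problem satisfies Assumption 1, and $\operatorname{ind}(\varepsilon)=d$ for $0<\varepsilon\le1/10$.

**Remark 5.** The same loss thus has the three rates in dimensions $1$, $2$ and $3$. The index must be computed on profiles rather than parameters. If $r$ is frozen at $2$, every exact stationary point has profile $x\mapsto\bar x-x$, where $\bar x$ is the sample mean. Every exact solver is then $2/n$-stable in gradients, although its parameter must jump.

### 4.2 Empirical Risk Minimizer

**Theorem 5.** For every $k\ge1$, there is a nonnegative, Lipschitz and smooth loss on a compact convex subset of $\mathbb R^{2k}$ with the following properties.

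1. Exact ERM with random tie-breaking has zero empirical gradient and $\beta_2\lesssim\Psi_{k,2}(n)/n$.
2. Proposition 1 is sharp: $\mathcal C_n\asymp\Psi_{k,2}(n)^2/n^2$.
3. Every deterministic $(1/40,0)$-accurate algorithm has stability $\Omega(1)$.

**Remark 6.** For $k\ge3$, randomized ERM has the $O(1/n)$ stability that (1) needs, while no deterministic solver is stable at all.

### 4.3 Principal Component Analysis

Consider the loss problem for $f(w;x)=\|x\|^2-\langle w,x\rangle^2$, with $w$ and $x$ in the unit ball of $\mathbb R^d$. The error is $\lambda_1(\Sigma)-w^\top\Sigma w$, where $\Sigma=\frac1n\sum_ix_ix_i^\top$.

**Theorem 6.** There are universal constants $c,C>0$ such that, for all $d\ge2$ and $C/n\le\varepsilon\le1/20$,

$$c\,\frac{\sqrt{\log(n\varepsilon)}}{n\varepsilon}\ \le\ \inf_{A\ (\varepsilon,0)\text{-accurate}}\beta_2(A)\ \le\ C\,\frac{\sqrt{\log(n\varepsilon)}}{n\varepsilon}.$$

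Every deterministic $(\varepsilon,0)$-accurate algorithm has stability at least $c$.

**Remark 7.** The algorithm uses an eigendecomposition of $\Sigma$ and a Gaussian sketch with three columns. Its bound also holds for the projector $ww^\top$ in Frobenius norm.

## 5 Conclusion

At a fixed tolerance, a topological index determines the best stability of a nonconvex solver, and in mean square only three rates occur. Our general constants depend on the loss, and we do not claim that the general algorithm is efficient. For PCA, the algorithm is efficient and the bounds are uniform in the dimension and the tolerance.

## A Additional Definitions and Lemmata

In both problems,

$$|e(P,y)-e(P',y')|\le\|y-y'\|+2\sup_{u\in K}\|\mathbb E_Pu-\mathbb E_{P'}u\|.\tag{2}$$

**Retraction.** A compact polyhedron $L$ has a Lipschitz retraction $\Pi$ from a Euclidean neighborhood, namely the piecewise linear retraction of a regular neighborhood. Hence every continuous map from a compact polyhedron into $L$ is a uniform limit of Lipschitz maps: approximate it in the ambient space and apply $\Pi$. If $L$ is contractible, it has a Lipschitz contraction. To get one, approximate a contraction and correct its two ends by retracted line segments.

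**Nets.** For every $\eta>0$, there is a measurable rounding map $z\mapsto\hat z$ with finite range such that $\|y(z)-y(\hat z)\|\le\eta$ for all $y\in K$. Indeed, take a finite $\eta/3$-dense subset of $K$. Partition $\mathcal Z$ into finitely many cells on which each of its members oscillates by at most $\eta/3$, and pick one point per cell. We call the range an *$\eta$-net*.

**Coordinates.** Fix $\mathcal Z_0=\{\zeta_0,\dots,\zeta_m\}\subset\mathcal Z$. For $x\in\mathbb R^m$ and $u\in[0,1]$, put $\zeta(x,u)=\zeta_{\#\{j:\,x_j<u\}}$. Let $P_x$ be the law of $\zeta(x,U)$ for $U$ uniform on $[0,1]$. For $v\in\mathbb Z^m$, let $S_v=(\zeta(v/n,i/n))_{i=1}^n$. The following facts are immediate.

- The sample $S_v$ has empirical distribution $P_{v/n}$. Adjacent lattice points give neighboring samples.
- Every $P$ on $\mathcal Z_0$ equals $P_{x(P)}$, where $x(P)_j=P\{\zeta_0,\dots,\zeta_{j-1}\}$.
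- The map $x\mapsto P_x$ is piecewise affine, and $\mathrm{TV}(P_x,P_{x'})\le\|x-x'\|_1$.

By the last fact and (2),

$$|e(P_x,y)-e(P_{x'},y)|\le4Mm\|x-x'\|_\infty.\tag{3}$$

**Lemma 1.** Let $\omega\ge r\ge0$ be a $1$-Lipschitz function on a convex set. Let $g$ be a map on $\{\omega>0\}$, bounded by $C$, with local Lipschitz constant at most $C/\omega$. Let $x,x'$ be points of its domain with $\|x-x'\|\le C/n$. The objects $\omega,g,x,x'$ may be random. If $\Pr\{\omega(x)\le t\}\le Ct^k$ for all $t$, and $N'=\min\{n,1/r\}\ge2$, then

$$\|g(x)-g(x')\|_{L^q}\lesssim\Psi_{k,q}(N')/n.$$

*Proof.* If $\|x-x'\|\le\omega(x)/2$, integrate along the segment. Otherwise use boundedness. In both cases $T=n\|g(x)-g(x')\|\lesssim\min\{n,1/\omega(x)\}$. Thus $T\lesssim N'$ and $\Pr\{T>\lambda\}\lesssim\lambda^{-k}$. Integrating the tail gives the claim. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 1

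Take an $\eta$-net $\mathcal Z_0$ of size $m+1$, and then $h\in(0,1/2]$, such that

$$\varepsilon_-+2\eta+8Mmh<\varepsilon.$$

Round the examples to $\mathcal Z_0$. Let $x(S)\in[0,1]^m$ be the coordinates of the rounded empirical distribution. Neighboring samples satisfy $\|x(S)-x(S')\|_\infty\le1/n$.

If $\operatorname{ind}(\varepsilon_-)>m$, the family $P_x$ on $[0,1]^m$ has an $\varepsilon_-$-selection $s$. We may take $s$ Lipschitz, because the defining inequality is strict on a compact set. Outputting a parameter with profile $s(x(S))$ is deterministic, accurate and $O(1/n)$-stable. Here and below, we use a Borel right inverse of $w\mapsto y_w$.

Otherwise $k\le m$. Let $X$ be the set of $x\in[-1,2]^m$ for which at least $m-k+1$ coordinates of $x/h$ are odd integers. It has dimension $k-1$. Hence the family $P_x$ on $X$ has an $\varepsilon_-$-selection $\Phi\circ s$, with $s:X\to L$ Lipschitz.

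Write $p\in\mathbb R^m$ as $p=a+v$, with $a\in2\mathbb Z^m$ and $v\in[-1,1]^m$. Let $\omega(p)$ be the $k$-th smallest of $|v_1|,\dots,|v_m|$. When $\omega(p)>0$, define

$$\pi(p)_j=a_j+\frac{v_j}{\max\{|v_j|,\omega(p)\}}.$$

These definitions agree on common faces of the cubes. In the sup norm, $\omega$ is $1$-Lipschitz, $\|\pi(p)-p\|\le1$, and $\pi$ has local Lipschitz constant at most $2/\omega$. At least $m-k+1$ coordinates of $\pi(p)$ are odd integers.

Draw $\xi$ uniformly from $[-1,1]^m$, set $p=x(S)/h+\xi$, and output the profile $\Phi(s(h\pi(p)))$. Since $\|h\pi(p)-x(S)\|_\infty\le2h$, inequalities (2) and (3) show that the error is below $\varepsilon$ almost surely.

The variables $|v_j|$ are independent and uniform on $[0,1]$, so

$$\Pr\{\omega(p)\le t\}\le2^mt^k.$$

Lemma 1 with $r=0$ proves the case $\delta=0$. When $k=1$, the map $\pi$ is locally constant, which gives Remark 2.

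Now let $\delta>0$, with $K$ contractible. Take a Lipschitz map $H:L\times[0,1]\to L$ with $H(\cdot,0)$ constant and $H(\cdot,1)$ the identity. Put $r=(2^{-m}\delta)^{1/k}$ and output

$$\Phi\Big(H\big(s(h\pi(p)),\ \min\{1,(2\omega(p)/r-1)_+\}\big)\Big).$$

This equals the previous output unless $\omega(p)<r$, which has probability at most $\delta$. It is constant where $\omega\le r/2$, so its local Lipschitz constant is $O(1/\max\{\omega,r\})$. Apply Lemma 1 to $\max\{\omega,r\}$. ∎

### B.2 Proof of Theorem 2

**Step 1: Setup.** Put $\sigma=(\varepsilon_+-\varepsilon)/2$. By uniform continuity, there is $\eta>0$ with the following property. If profiles $y_i$ are pairwise within $3\eta$, and $\lambda_i$ are convex weights, then

$$\Phi\Big(\Pi\Big(\sum_i\lambda_i\Phi^{-1}(y_i)\Big)\Big)\tag{4}$$

is defined and lies within $\sigma$ of every $y_i$. This $\eta$ does not depend on the number of profiles.

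Take a family of dimension at most $k$ with no $\varepsilon_+$-selection. Let $\mathcal Z_0$, of size $m+1$, contain its supports and an $\eta$-net. Write $|y|_0=\max_{z\in\mathcal Z_0}\|y(z)\|$, so that $\|y-y'\|\le|y-y'|_0+2\eta$ on $K$.

The image $Y\subset[0,1]^m$ of the family under $P\mapsto x(P)$ is a finite union of polytopes of dimension at most $k$. The map $x\mapsto P_x$ has no $\varepsilon_+$-selection on $Y$, since one would pull back to the original family.

Let the algorithm first apply a uniformly random permutation to its input, as part of its seed. This preserves accuracy and does not increase $\beta_q$. Let $V=\mathbb Z^m\cap[-n,2n]^m$, and let $y(v)$ be the output profile on $S_v$. Say that $v$ *fails* if its error exceeds $\varepsilon$. We claim that

$$\mathbb E\,\#\{v\in V:v\text{ fails}\}\le Cn^m\delta.\tag{5}$$

The failure probability now depends only on the histogram of the sample. Fix a nonempty $J\subset\mathcal Z_0$ and draw the data distribution uniformly from the simplex on $J$. All histograms on $J$ are then equally likely, so their failure probabilities sum to at most $(n+1)^{|J|-1}\delta$.

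A histogram with support exactly $J$ determines the coordinates of $v$ lying strictly between $0$ and $n$, up to their positions. There are at least $|J|-1$ of these. So the histogram arises from $O(n^{m-|J|+1})$ points of $V$. Summing over $J$ proves (5).

**Step 2: Good blocks give a selection.** Fix $c_0\in(0,1/3]$ with $12Mmc_0<\sigma$. Fix a seed and an integer $1\le\ell\le c_0n$. Put $t=\ell/n$ and $\theta=2^{-m-2}\eta$.

For $a\in\mathbb Z^m$, let $Q_a=\{v\in\mathbb Z^m:\|v-\ell a\|_\infty\le\ell\}$. Call $a$ *good* if at most half of $Q_a$ fails and

$$\operatorname{avg}_{v,v'\in Q_a}|y(v)-y(v')|_0\le\theta.$$

Otherwise call it *bad*. For good $a$, there is a nonfailing $v_a\in Q_a$ with $\operatorname{avg}_{v\in Q_a}|y(v_a)-y(v)|_0\le2\theta$.

If $a,a'$ are good and $\|a-a'\|_\infty\le1$, their blocks share at least a $2^{-m}$ fraction of their points. Averaging the triangle inequality over these points gives $|y(v_a)-y(v_{a'})|_0\le2^{m+2}\theta=\eta$. Thus the two profiles are within $3\eta$.

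On each cube of the grid $t\mathbb Z^m$ whose corners are all good, apply (4) to the corner profiles $y(v_a)$ with multilinear weights. This defines a continuous map $s$ on the union of those cubes. For $x$ in that union and $\|b\|_\infty\le c_0$, inequalities (2) and (3) give

$$e(P_{x-b},s(x))\le\varepsilon+\sigma+4Mm(2t+c_0)<\varepsilon_+.$$

**Step 3: There are many bad blocks.** If the good cubes covered $Y+b$, then $x\mapsto s(x+b)$ would be a forbidden selection on $Y$. Hence, for every $\|b\|_\infty\le c_0$, the set $Y+b$ comes within $t$ of some bad corner $ta$. The block of such a corner lies in $V$.

The set $Y$ is covered by $O(t^{-k})$ cubes of side $t$. So one corner accounts for a set of translations $b$ of volume $O(t^{m-k})$. For every seed, it follows that

$$\#\{a\text{ bad}:Q_a\subset V\}\ge ct^{k-m}.\tag{6}$$

**Step 4: Bad blocks force sensitivity.** For a lattice edge $E=\{v,v'\}$, let $D_E=|y(v)-y(v')|_0$. Join each ordered pair in $Q_a$ by a path that changes the coordinates in order. Each edge lies on at most $(2\ell+1)^{m+1}$ of these paths, so

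$$\operatorname{avg}_{v,v'\in Q_a}|y(v)-y(v')|_0\le(2\ell+1)^{1-m}\sum_{E\subset Q_a}D_E.$$

Put $c_1=\theta/(6m)$. Edges with $D_E\le c_1/\ell$ contribute at most $\theta/2$ to the right side. Therefore a bad block either has more than half of its points failing, or satisfies

$$\sum_{E\subset Q_a}D_E\mathbf 1\{D_E>c_1/\ell\}\ge\tfrac\theta2\,\ell^{m-1}.$$

Each point and each edge lies in at most $3^m$ blocks. Let $D$ be the value of $D_E$ for a uniformly random edge of $V$ and a random seed. Sum over blocks, take expectations, and use (5) and (6). This gives

$$c\Big(\frac\ell n\Big)^k\le\delta+\ell\,\mathbb E\big[D\,\mathbf 1\{D>c_1/\ell\}\big]\qquad(1\le\ell\le c_0n).\tag{7}$$

**Step 5: Moments.** We have $\|D\|_{L^q}\le(m+1)\beta_q$. There is an integer $\ell_0\asymp n/N$ such that $\delta$ is at most half the left side of (7) for all $\ell\ge\ell_0$. For large $N$, we have $\ell_0\le c_0n$.

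For finite $q$, use $\ell D\,\mathbf 1\{\ell D>c_1\}\le c_1^{1-q}(\ell D)^q$ to get

$$\mathbb ED^q\gtrsim\ell^{k-q}n^{-k}\qquad(\ell_0\le\ell\le c_0n).$$

Taking $\ell=\ell_0$ proves the case $q>k$. Taking $\ell=\lfloor c_0n\rfloor$ proves the case $q<k$. For $q=\infty$, inequality (7) shows that $D>c_1/\ell_0$ with positive probability.

For $q=k\ge2$, divide (7) by $\ell^k$ and sum over the powers of two in $[\ell_0,c_0n]$. There are $\gtrsim\log N$ of them, so

$$\frac{\log N}{n^k}\lesssim\mathbb E\Big[D\sum_{\ell=2^j>c_1/D}\ell^{1-k}\Big]\lesssim\mathbb ED^k.\qquad∎$$

### B.3 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* The conditions $\operatorname{ind}=1$, $\operatorname{ind}=2$, $3\le\operatorname{ind}<\infty$ and $\operatorname{ind}=\infty$ divide the tolerances into at most four intervals. Exclude the at most three dividing points. Theorem 1 with $\delta=0$ gives the upper bounds; the deterministic bound $O(1)$ is trivial. Since $\delta\le1/n$ implies $N\ge n^{1/k}$, Theorem 2 gives the lower bounds at finite index.

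It remains to prove $\beta_1\gtrsim1/n$ at infinite index. Choose $\sigma>0$ with $\varepsilon+3\sigma<\bar\varepsilon$. By compactness, there are $P_1,\dots,P_J$ such that every $y\in K$ has $e(P_j,y)>\varepsilon+3\sigma$ for some $j$.

Run the algorithm with one seed on samples from these distributions, obtaining profiles $y_1,\dots,y_J$. For large $n$, with probability at least $1/2$, all of them satisfy $e(P_j,y_j)\le\varepsilon+\sigma$. On this event $\|y_1-y_j\|\ge2\sigma$ for some $j$. These two profiles then differ by at least $\sigma$ at a point of a fixed $\sigma/2$-net. There are boundedly many such differences, and each has expectation at most $n\beta_1$. ∎

*Proof of Proposition 1.* Consider an algorithm for which the expression defining $\mathcal C_n$ is at most $1/n$; for the others there is nothing to prove. By Markov's inequality, it is $(\varepsilon/2,\,4/(n\varepsilon^2))$-accurate. Apply Theorem 2 with $N\gtrsim n^{1/k}$, and note that $\Psi_{k,2}(N)\asymp\Psi_{k,2}(n)$. ∎

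## C Proofs for the Quartic Loss and ERM

**Lemma 2.** Let $a(x)=\phi(\|x\|)x/\|x\|$ on a ball of radius $R$ in $\mathbb R^k$. Suppose that $\phi$ is continuous and nondecreasing, $\phi(0)=0$, and $\phi(R)\ge1/2$. Then no continuous map $v$ on the ball satisfies

$$\big\|(\|v(x)\|^2-1)v(x)-a(x)\big\|<1/10\qquad\text{for all }x.$$

*Proof.* Since $\max_{0\le s\le1}(s-s^3)<0.4$, on the boundary we have $\|v\|>1$. It follows that $\langle v(x),x\rangle>0$ there.

The value $\|v\|=1$ is impossible where $\|a\|\ge1/10$. Moving inward along rays, we find $\|v\|>1$ throughout that region. On the ball $\{\|a\|\le1/10\}$, the value $\|v\|=1/2$ is impossible because $3/8>1/5$. By connectedness, $\|v\|>1/2$ there.

Thus $v$ points outward on the boundary and has no zero. This contradicts Brouwer's theorem. ∎

*Proof of Theorem 4.* We have $\nabla f(w;x,0)-\nabla f(w;x,1)=w$, so the profile map is injective and Assumption 1 holds. With bars denoting means under $P$,

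$$\nabla F_P(w)=(\|w\|^2+1-\bar r)w-\bar x.$$

This vanishes at $w=0$ if $\bar x=0$. For $a\ne0$, let $w(a,\bar r)=\varrho\,a/\|a\|$, where $\varrho$ is the unique positive root of $\varrho^3+(1-\bar r)\varrho=\|a\|$. This map is continuous, and it takes values in $\mathcal W$ when $\|a\|\le2$. The gradient at $w(a,\bar r)$ is $a-\bar x$.

On a family of dimension less than $d$, the means $\bar x$ miss some vector $b$ with $\|b\|<\varepsilon$. Then $w(\bar x-b,\bar r)$ gives an $\varepsilon$-selection. Hence the index is at least $d$.

For the converse, triangulate a polytope that lies in the unit ball and contains the ball of radius $0.9$. Assign to each vertex $x$ the point mass at $(x,2)$. Lemma 2 with $a(x)=x$ rules out a $1/10$-selection for this family. ∎

*Proof of Theorem 5.* Let $w=(u,v)\in\mathbb R^k\times\mathbb R^k$ with $\|u\|,\|v\|\le3$. Let $\|x\|\le2$ and $r\in[1,2]$. Put $a(u)=(\|u\|-1)_+^2\,u/\|u\|$ and, for a large constant $\Lambda$,

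$$f(u,v;x,r)=\tfrac\Lambda2\|u-x\|^2+\tfrac14(\|v\|^2-r)^2-\langle a(u),v\rangle+12.$$

This loss is nonnegative and has a bounded Lipschitz gradient. The dependence of the profile on $r$ determines $v$. For large $\Lambda$, the $u$-gradient then determines $u$. So Assumption 1 holds.

Take $r=1$, and let $\bar x$ range over a polytope containing the ball of radius $1.9$. A $1/20$-stationary point has $\|u-\bar x\|=O(1/\Lambda)$. For large $\Lambda$ it therefore satisfies $\|(\|v\|^2-1)v-a(\bar x)\|<1/10$. Lemma 2 gives $\operatorname{ind}(1/20)\le k$, and Theorem 2 and Proposition 1 give the lower bounds.

For the upper bound, first minimize $F_S$ over $v$. The optimal length is the largest root of $\varrho^3-\bar r\varrho=\|a(u)\|$. This root lies in $[1,3)$ and is a smooth function of $(\|a(u)\|,\bar r)$. The optimal direction is $u/\|u\|$ if $\|u\|>1$, and is arbitrary otherwise.

The remaining objective is $\frac\Lambda2\|u-\bar x\|^2$ plus a function whose $u$-gradient is bounded and Lipschitz in $(u,\bar r)$, independently of $\Lambda$. For large $\Lambda$, its minimizer is unique, interior, and Lipschitz in $(\bar x,\bar r)$.

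Draw $\xi$ uniformly from the ball of radius $1/2$. When $\|u\|\le1$, choose the direction of $v$ to be the point where the ray from $\xi$ through $u$ meets the unit sphere. The result is an interior global minimizer, so its empirical gradient is zero.

The two rules for the direction agree at $\|u\|=1$. Together they have local Lipschitz constant $O(1/\|u-\xi\|)$. Since $\Pr\{\|u-\xi\|\le t\}\le(2t)^k$, Lemma 1 completes the proof. ∎

## D Proofs for PCA

All constants in this section are universal.

**Lower bound.** Restrict the examples to the unit circle of a plane, identified with $\mathbb C$. Only the projection of $w$ onto this plane matters. Let $\nu$ be its complex square, and let $b=\mathbb E_Px^2$. Then $\langle w,x\rangle^2=\frac12(|\nu|+\operatorname{Re}\nu\overline{x^2})$. So $\nu$ parametrizes the profiles by the unit disc, Assumption 1 holds, and

$$e(P,\nu)=\tfrac12(1-|\nu|)+\tfrac12\big(|b|-\operatorname{Re}\nu\overline b\big).\tag{8}$$

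Let $b$ range over the square with vertices $\pm1,\pm i$. A $1/4$-selection would satisfy $|\nu|>1/2$ everywhere. On the boundary it would also satisfy $\operatorname{Re}\nu\overline b>0$, and so have winding number one. This is impossible, so $\operatorname{ind}(1/4)\le2$.

Given an $(\varepsilon,0)$-accurate algorithm, put $n'=\lceil10n\varepsilon\rceil$. Fix $n-n'\ge2$ examples whose squares sum to zero, and view the algorithm as a function of the other $n'$ examples. Both terms of (8) are nonnegative, so its error on these examples is at most $n\varepsilon/n'\le1/10$. Theorem 2, applied to this fixed planar problem, gives $\beta_2\gtrsim\sqrt{\log n'}/n'$ and $\beta_\infty\gtrsim1$.

**The algorithm.** Let $\lambda_1=\lambda_1(\Sigma)$ and $\tau_j=j\varepsilon/4$ for $j\in\mathbb Z$. Define

$$\theta_j=\Big(1-\Big|\frac{4(\lambda_1-\tau_j)}\varepsilon-2\Big|\Big)_+,\qquad 
B_j=\theta_j\,\frac{(\Sigma-\tau_jI)_+}{\max\{\|(\Sigma-\tau_jI)_+\|_F,\ \varepsilon/4\}}.$$

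Only a fixed finite set of indices $j$ can have $\theta_j\ne0$. Let $B$ be the horizontal concatenation of the corresponding $B_j$. The seed consists of independent standard Gaussian matrices $G$, with three columns, and $H$, of size $3\times3$. Output a top left singular vector $w$ of $BGH$.

If $\theta_j\ne0$, then $\varepsilon/4<\lambda_1-\tau_j<3\varepsilon/4$. So $w$ almost surely lies in the span of the eigenvectors with eigenvalue above $\lambda_1-\varepsilon$. This proves accuracy.

The weights $\theta_j$ sum to one, at most two are nonzero, and $\|B_j\|_F=\theta_j$. The positive part is $1$-Lipschitz in Frobenius norm, being the projection onto the positive semidefinite cone. The normalization and the weights are $4/\varepsilon$-Lipschitz. For neighboring samples we conclude that

$$\|B\|_F^2\ge\tfrac12,\qquad\|B-B'\|_F\le C/(n\varepsilon).\tag{9}$$

**Stability.** Condition on $G$. Put $\Delta=\|(B-B')G\|_F$ and $R=(G^\top B^\top BG)^{1/2}$. The squared singular values of $BGH$, padded with zeros, are the eigenvalues $\mu_1\ge\mu_2\ge\mu_3$ of $RHH^\top R$. Put $s=\mu_2/\mu_1$.

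For symmetric matrices $X$ and $X'$, the sine of the angle between their top eigenvectors is at most $2\|X-X'\|/(\lambda_1(X)-\lambda_2(X))$ (Yu et al., 2015). Apply this to $X=(BGH)(BGH)^\top$. If $\Delta\|H\|_F\le\sqrt{\mu_1}$, then $\|X-X'\|\le3\sqrt{\mu_1}\,\Delta\|H\|_F$. Using the trivial bound otherwise, we obtain

$$\|ww^\top-w'w'^\top\|_F^2\le C(1+\|H\|_F^2)\,Z,\qquad Z=\min\Big\{1,\frac{\Delta^2}{\mu_1(1-s)^2}\Big\}.$$

The density of $H$, multiplied by $1+\|H\|_F^2$, is at most a constant times the density of $\sqrt2H$. Replacing $H$ by $\sqrt2H$ does not increase $Z$. It therefore suffices to bound $\mathbb EZ$.

For invertible $R$, the Wishart eigenvalue density (Muirhead, 1982, Theorem 3.2.18) is proportional to

$$\prod_i\mu_i^{-1/2}\prod_{i<j}(\mu_i-\mu_j)\int_{O(3)}\exp\Big(-\tfrac12\operatorname{tr}\big(R^{-2}O\operatorname{diag}(\mu)O^\top\big)\Big)\,dO.$$

Change variables to $(\mu_1,s,\mu_3/\mu_2)$, with Jacobian $\mu_1^2s$. Given the other two variables, the density of $s$ is $s(1-s)$ times a nonincreasing function. So $s$ is stochastically dominated by a $\mathrm{Beta}(2,2)$ variable, and

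$$\Pr\{1-s\le t\mid\mu_1\}\le3t^2.$$

It follows that $\mathbb E[Z\mid\mu_1]\le\psi(\Delta^2/\mu_1)$, where

$$\psi(u)=\int_0^1\min\{1,3u/t\}\,dt.$$

This function is concave and nondecreasing. For $u\le1/3$ it equals $3u\log(e/(3u))$.

Let $p$ be a top unit eigenvector of $R$. Then $\mu_1\ge\|R\|^2\|H^\top p\|^2$, and $\|H^\top p\|^2$ is a $\chi^2_3$ variable, whose reciprocal has mean one. Also $\|R\|^2\ge\|BG\|_F^2/3$. Jensen's inequality gives

$$\mathbb E_HZ\le\psi\big(3\Delta^2/\|BG\|_F^2\big).$$

Bounded convergence extends this to singular $R\ne0$.

Finally, for any fixed $T\ne0$, the ratio $\|TG\|_F^2/\|T\|_F^2$ is a convex combination of $\chi_3^2$ variables. By convexity, its moments of orders $5$ and $-5/4$ are universally bounded. Hölder's inequality and (9) yield

$$\mathbb E\frac{\Delta^2}{\|BG\|_F^2}\le C\,\frac{\|B-B'\|_F^2}{\|B\|_F^2}\le\frac{C'}{(n\varepsilon)^2}.$$

A last application of Jensen's inequality gives

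$$\mathbb E\|ww^\top-w'w'^\top\|_F^2\le C\,\frac{\log(n\varepsilon)}{(n\varepsilon)^2}.$$

Since $|f(w;x)-f(w';x)|\le\|ww^\top-w'w'^\top\|_F$, Theorem 6 follows. ∎
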